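# A Short Proof of the Weak Convergence of Conditional *U*-Processes for Locally Stationary Functional Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouzebda and Soukarieh stated a weak convergence theorem for conditional *U*-processes whose covariate is a locally stationary functional random field observed at random sites. We give a short proof by conditioning on the covariates. Mixing is needed only for a law of large numbers for the kernel weights, and the theorem then follows from one variance bound and one characteristic function. The printed statement must be made precise on three points, and we give a counterexample to the unrestricted reading of each. The proof shows that the limit is zero, under the original normalization, for every degree $m\ge2$. We therefore also prove a functional central limit theorem at the natural rate, for every degree and for unbounded VC classes. It uses no inequality for degenerate *U*-processes.

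**Keywords:** conditional *U*-statistics; locally stationary random field; functional data; VC class; irregularly spaced data

**MSC:** 60F05; 60F17; 62G08; 62G20

## 1. Introduction

Stute [3] combined the *U*-statistics of Hoeffding [2] with kernel smoothing in order to estimate the conditional mean of a function of $m$ responses. His estimator was later studied for dependent data [4] and uniformly in the bandwidth [5]. For unconditional *U*-statistics of mixing sequences, see [6] for function-indexed limit theorems and [7] for recent work on partial-sum processes. In degree one, asymptotic normality is known for dependent functional data [8], locally stationary series [9], locally stationary random fields [10] and locally stationary functional series [11].

Theorem 2 of Bouzebda and Soukarieh [1] brings these settings together. For bandwidth $h$ and small-ball function $\phi$, it asserts that the estimation error, corrected by a bias of order $O_P(h^{2\wedge\alpha})$ and multiplied by $\sqrt{nh^{md}\phi^m(h)}$, is asymptotically a Gaussian process with bounded, uniformly continuous paths. The only proof we know is the one in [1]. It uses a Hoeffding decomposition, large and small spatial blocks, a sixfold splitting of the nonlinear part, decoupling, chaining for Rademacher chaos and truncation. The closest results in degree one [10,11] also use large and small blocks.

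Our proof uses none of these tools. The errors in that theorem are i.i.d., so once the covariates are fixed the statistic is a function of independent variables. All we need from the field is that the kernel weights are spread over enough observations.

The printed statement is false in its broadest reading. We read it as follows.

1. The point of estimation is fixed, as it is in the covariance formula (29) of [1], and the process is indexed by the function applied to the responses.
2. The exponent $\eta_1$, which condition (S2) of [1] only calls "small", satisfies the explicit bound (4) below.
3. The i.i.d. errors are independent of the covariates. This is used in (73) and (74) of [1], and it is stated explicitly in [11].

Section 5 shows that the theorem fails if any one of these provisions is simply dropped. Theorem 1 is the theorem of [1] in this reading, under weaker hypotheses. **Its complete proof is Sections 7.1 and 7.2.** The error model of [1] is restrictive, so Theorem 2 goes further and treats general conditionally independent responses. It is not needed for Theorem 1.

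The individual devices are known. Conditioning on the design is classical for local averages [12], and conditional empirical processes of independent data are treated in [13,14]. The comparison of alternate blocks with independent ones follows [15], and the lower-tail estimate is that of [16]. For Theorem 2 we use the random-partition trick from decoupling theory [17, Section 6.1] and the usual control of a random radius through the class of squares [21, Section 2.5]. A related first-order symmetrization appears in [18], and maximal inequalities for the individual Hoeffding projections appear in [19,20].

Section 2 describes the framework. Section 3 treats the kernel weights, and Section 4 states the limit theorems. Section 5 contains the counterexamples and Section 6 some closing remarks. The proofs are in Section 7, and Appendix A states the textbook results they use.

## 2. The Functional Framework

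### 2.1. Notation and Sampling Design

Let $S_1,S_2,\dots$ be i.i.d. with a continuous positive density $f_S$ on $[0,1]^d$. The sites are $s_i=A_nS_i$, $i\le n$, where $A_n\to\infty$. The field $\{X_{s,A_n}:s\in[0,A_n]^d\}$ is independent of the sites and takes values in a semi-metric space $(\mathcal H,\mathsf d)$. We observe $X_i=X_{s_i,A_n}$ and a response $Y_i\in\mathcal Y$, and we put $Z_i=(S_i,X_i)$.

For $z=(v,x)$ and $z'=(v',x')$, write $|z-z'|=\|v-v'\|+\mathsf d(x,x')$. For tuples, add these distances over the coordinates.

Throughout, $P$ and $E$ are conditional on $(S_i)_{i\ge1}$, and every result holds for almost every such sequence. The symbol $E'$ denotes expectation given $X_1,\dots,X_n$ as well. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are meant for large $n$. We write $\|H\|_{\mathcal G}=\sup_{g\in\mathcal G}|H(g)|$.

### 2.2. The Estimator

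Fix $\mathbf t=(t_1,\dots,t_m)$ with $t_j=(u_j,x_j)\in(0,1)^d\times\mathcal H$. The $t_j$ need not be distinct. Let $\mathcal F$ be a class of measurable functions on $\mathcal Y^m$, and let $r(\varphi,\mathbf z)$ be the regression function of $\varphi\in\mathcal F$.

Sums over $\mathbf i=(i_1,\dots,i_m)$ run over tuples of distinct indices in $\{1,\dots,n\}$. We write $Y_{\mathbf i}=(Y_{i_1},\dots,Y_{i_m})$, and likewise $Z_{\mathbf i}$. With $h=h_n$ and $0/0=0$, define

$$
w_{ij}=\bar K\Big(\frac{u_j-S_i}{h}\Big)K_2\Big(\frac{\mathsf d(x_j,X_i)}{h}\Big),\qquad
q_{\mathbf i}=\frac{\prod_jw_{i_jj}}{\sum_{\mathbf i'}\prod_jw_{i'_jj}},\qquad
\hat r_n(\varphi)=\sum_{\mathbf i}q_{\mathbf i}\,\varphi(Y_{\mathbf i}).
$$

This is estimator (9) of [1]. Its conditional bias is

$$B_n(\varphi)=\sum_{\mathbf i}q_{\mathbf i}\,r(\varphi,Z_{\mathbf i})-r(\varphi,\mathbf t),$$

and the process of interest is

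$$
\Delta_n(\varphi)=\hat r_n(\varphi)-r(\varphi,\mathbf t)-B_n(\varphi)=\sum_{\mathbf i}q_{\mathbf i}\{\varphi(Y_{\mathbf i})-r(\varphi,Z_{\mathbf i})\}.\tag{1}
$$

The local sample size and the normalization of [1] are

$$N=nh^d\phi(h),\qquad a_n=\sqrt{nh^{md}\phi^m(h)}.$$

### 2.3. Mixing Condition

For $T_1,T_2\subset[0,A_n]^d$, let $P_1$, $P_2$ and $P_{12}$ be the marginal and joint laws of the restrictions of the field to these sets. The absolute regularity coefficient is the total variation distance

$$\bar\beta(T_1,T_2)=\sup_{\mathcal E}|P_{12}(\mathcal E)-(P_1\otimes P_2)(\mathcal E)|.\tag{2}$$

This is the standard equivalent form of the definition by partitions. As in [1], $\beta(a;b)$ is the supremum of (2) over pairs at distance at least $a$, each a finite disjoint union of cubes of total volume at most $b$.

### 2.4. VC-Type Classes of Functions

Let $\mathcal N$ denote covering numbers, with arbitrary centers allowed. A class $\mathcal G$ with envelope $G$ is of *VC type* if, for some $a_0,b_0\ge1$,

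$$\mathcal N\big(\varepsilon\|G\|_{L^2(\mu)},\mathcal G,L^2(\mu)\big)\le(a_0/\varepsilon)^{b_0},\qquad0<\varepsilon\le1,\tag{3}$$

for every finite measure $\mu$ with $0<\|G\|_{L^2(\mu)}<\infty$. VC-subgraph classes satisfy (3) [21, Theorem 2.6.7].

### 2.5. Conditions and Comments

**Assumption 1** (Field and regression function). For $j=1,\dots,m$:

- **(A1)** There are strictly stationary fields $X_v(\cdot)$, $v\in[0,1]^d$, such that $E\,\mathsf d(X_{s,A_n},X_{s/A_n}(s))\le CA_n^{-d}$ for all $s$.
- **(A2)** We have $0<\phi(\varepsilon)\to0$ as $\varepsilon\downarrow0$. For all $v$ and all small $\varepsilon$,
$$c\phi(\varepsilon)\le P\{\mathsf d(x_j,X_v(0))\le\varepsilon\}\le C\phi(\varepsilon),\qquad\int_0^\varepsilon\phi(y)\,dy\ge c\,\varepsilon\phi(\varepsilon).$$
- **(A3)** For $s\ne s'$, $P\{\mathsf d(x_j,X_{s,A_n})\le h,\ \mathsf d(x_j,X_{s',A_n})\le h\}\le C\phi^2(h)$.
- **(A4)** For some $\alpha>0$, $\|r(\cdot,\mathbf z)-r(\cdot,\mathbf t)\|_{\mathcal F}\le C|\mathbf z-\mathbf t|^\alpha$.

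**Assumption 2** (Kernels). The kernel $\bar K$ is a bounded probability density supported in $[-C_K,C_K]^d$. The kernel $K_2$ vanishes on $[1,\infty)$ and is differentiable on $[0,1]$, with $-C\le K_2'\le-c$ there.

**Assumption 3** (Rates). We have $h\to0$, $N/\log^2n\to\infty$ and $A_n^dh\phi(h)\to\infty$. For some $b_n>0$, with $\beta_n=\beta(b_n;A_n^d)$,

$$b_n\log n=o(A_nh),\qquad(1+a_n^2)\,\beta_n\log n\to0.$$

Theorem 1 uses the error model of [1, Equation (4) and Theorem 2].

**Assumption 4** (Product errors). For all $\varphi\in\mathcal F$ and all $\mathbf i$,

$$\varphi(Y_{\mathbf i})=r(\varphi,Z_{\mathbf i})+\prod_{j=1}^m\sigma(Z_{i_j})\,\epsilon_{i_j}.$$

The function $\sigma$ is bounded and continuous, and it may depend on the site alone. The $\epsilon_i$ are i.i.d. with mean zero and variance one, independent of the sites and the field.

Theorem 2 uses the following assumption instead.

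**Assumption 5** (General responses).

- **(G1)** Given $Z_1,\dots,Z_n$, the $Y_i$ are independent with laws $Q_{Z_i}$, where $Q$ is a Markov kernel. We put $Q_{\mathbf z}=\bigotimes_jQ_{z_j}$ and $r(\varphi,\mathbf z)=Q_{\mathbf z}\varphi$.
- **(G2)** The class $\mathcal F$ is pointwise measurable and of VC type. Its envelope satisfies $Q_{\mathbf z}F^\nu\le C$ for some $\nu>2$ and all $\mathbf z$ near $\mathbf t$.
- **(G3)** As $\mathbf z\to\mathbf t$, $Q_{\mathbf z}(\varphi-\psi)^2\to Q_{\mathbf t}(\varphi-\psi)^2$ uniformly in $\varphi,\psi\in\mathcal F$. Moreover, let $\varphi_{j,\mathbf z}$ be the function of $y_j$ obtained by integrating $\varphi$ against $\bigotimes_{l\ne j}Q_{z_l}$. If $|t_j-t_k|=0$, then $\operatorname{Cov}_{Q_{z_j}}(\varphi_{j,\mathbf z},\psi_{k,\mathbf z'})$ has a limit $c_{jk}(\varphi,\psi)$ as $\mathbf z,\mathbf z'\to\mathbf t$ with $z_j=z'_k$. If $|t_j-t_k|>0$, we set $c_{jk}=0$.

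**Comments.** We check that the hypotheses of [1] imply Assumptions 1–3. Labels beginning with M, KB, S, B or R refer to that paper.

Condition (A1) follows from (M1). Conditions (A2) and (A3) are (M2) and (M3) for tuples with equal entries, so that each site carries one factor $\phi(h)$, as in the proofs of [1]. Condition (A4) follows from (M7), and Assumption 2 from (KB1) and (KB2). The $u_j$ are interior points, as in [1, Theorem 1].

For the rates, [1] has block lengths with $A_{1,n}\to\infty$ and $A_{2,n}=o(A_{1,n})$. Take $b_n=A_{2,n}$ and put $\Lambda_n=nh^{md}\phi(h)$. Conditions (B4), (R1), (R2) and (S2) give, in this order,

$$
\frac{A_n^d}{A_{1,n}^d}\beta_n\to0,\qquad
\frac{A_{1,n}^d}{A_n^d}\Lambda_n\log n\to0,\qquad
\Lambda_n\ge cA_{1,n}^{2d}\,n^{2/\zeta+2\eta},\qquad
\frac n{A_n^d}\le Cn^{\eta_1},
$$

where $\zeta>2$ and $\eta>0$. We take "small $\eta_1$" to mean

$$\eta_1<2/\zeta+2\eta.\tag{4}$$

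This is no restriction in the pure increasing domain case $n\asymp A_n^d$.

Multiplying the first two relations gives $\Lambda_n\beta_n\log n\to0$, and $1+a_n^2\le2\Lambda_n$. Since $N\ge\Lambda_n$, the third relation gives $N/\log^2n\to\infty$. Finally,

$$(A_nh)^d\phi(h)=NA_n^d/n\ge cA_{1,n}^{2d}\,n^{2/\zeta+2\eta-\eta_1}.$$

By (4), this yields both $A_n^dh\phi(h)\to\infty$ and $b_n\log n=o(A_nh)$. Thus Assumption 3 holds.

Condition (G3) asks for continuity of conditional second moments, in the spirit of [3]. Under (G2), it holds whenever $z\mapsto Q_z$ is continuous in total variation at each $t_j$. Indeed, the product laws then converge in total variation, and the integrands have envelopes bounded in $L^{\nu/2}$.

## 3. Convergence of the Kernel Weights

Put $W_j=\sum_iw_{ij}$, $p_{ij}=w_{ij}/W_j$ and

$$
\hat\gamma_{jk}=N\sum_ip_{ij}p_{ik},\qquad
\gamma_{n,jk}=\frac{N\,E\sum_iw_{ij}w_{ik}}{EW_j\,EW_k}.
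$$

The next result is the only place where mixing and local stationarity are used.

**Proposition 1.** *Let Assumptions 1–3 hold.*

*(i) For some $c>0$, the event $\Omega_n=\{\min_jW_j\ge cN\}$ satisfies $(1+a_n^2)P(\Omega_n^c)\to0$.*

*(ii) We have $\hat\gamma_{jk}-\gamma_{n,jk}\to0$ in probability, $0\le\gamma_{n,jk}\le C$ and $\gamma_{n,jj}\ge c$.*

Write $p_{\mathbf i}=\prod_jp_{i_jj}$ and $D=\sum_{\mathbf i}p_{\mathbf i}$. On $\Omega_n$,

$$
p_{ij}\le\frac CN,\qquad
\Big(1-\frac CN\Big)p_{ij}\le\sum_{\mathbf i:\,i_j=i}p_{\mathbf i}\le p_{ij},\qquad
1-\frac CN\le D\le1,\qquad q_{\mathbf i}=\frac{p_{\mathbf i}}D.\tag{5}
$$

To see the second relation, fix $i_j=i$ and draw each other index $i_l$ independently from the probability vector $p_{\cdot l}$. A repetition has probability at most $m^2\max_{i,l}p_{il}$. The third relation follows by summing over $i$.

## 4. Weak Convergence for Kernel Estimators

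The first theorem is [1, Theorem 2], read as explained in Section 1.

**Theorem 1.** *Let Assumptions 1–4 hold. Put $v_n=\sigma^2(t_1)\gamma_{n,11}$ if $m=1$, and $v_n=0$ if $m\ge2$. Let $\mathbb G_n$ be the centered Gaussian process on $\mathcal F$ with constant paths and variance $v_n$. Then, for almost every sequence of sites:*

*(i) $\|B_n\|_{\mathcal F}=O_P(h^\alpha)$, and hence $\|B_n\|_{\mathcal F}=O_P(h^{2\wedge\alpha})$.*

*(ii) For every bounded continuous $H:\ell^\infty(\mathcal F)\to\mathbb R$,*

$$E\,H\Big(\sqrt{nh^{md}\phi^m(h)}\,\big[\hat r_n-r(\cdot,\mathbf t)-B_n\big]\Big)-E\,H(\mathbb G_n)\longrightarrow0.$$

*(iii) For all $\varphi,\psi\in\mathcal F$, $\ a_n^2E[\Delta_n(\varphi)\Delta_n(\psi)]-E[\mathbb G_n(\varphi)\mathbb G_n(\psi)]\to0$.*

The paths of $\mathbb G_n$ are bounded and uniformly continuous for any semi-metric. They are constant because the error in the model of [1] does not involve $\varphi$.

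**Remark 1.** Part (iii) is the covariance formula (29) of [1], applied to the bias-corrected process. Since $E'\Delta_n=0$, leaving the bias in adds the term $a_n^2E[B_n(\varphi)B_n(\psi)]$. By Proposition 1(i) and the proof of (i), this term is $O(a_n^2h^{2\alpha})+o(1)$. If $a_nh^\alpha\to0$, the bias may be omitted everywhere.

**Remark 2.** As in [1], the Gaussian process carries the index $n$. This cannot be avoided, because the hypotheses allow $\phi$, and with it $v_n$, to be multiplied by a factor oscillating between two positive constants.

There is a single limit under the usual small-ball condition [22]. Suppose that, for each $j$ and each $y\in[0,1]$,

$$P\{\mathsf d(x_j,X_v(0))\le y\varepsilon\}/\phi(\varepsilon)\to\tau_j(y)\quad\text{as }(v,\varepsilon)\to(u_j,0).$$

For $\lambda=1,2$, put $M_{\lambda j}=-\int_0^1(K_2^\lambda)'\tau_j$. Every random variable $\delta\ge0$ satisfies $EK_2^\lambda(\delta/h)=-\int_0^1(K_2^\lambda)'(y)P(\delta\le yh)\,dy$. Steps 1 and 2 of Section 7.1 and dominated convergence therefore give

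$$\gamma_{n,jk}\longrightarrow\mathbf 1\{|t_j-t_k|=0\}\,\frac{M_{2j}\int\bar K^2}{f_S(u_j)\,M_{1j}^2}.$$

The second theorem lets the errors depend on $\varphi$ and uses the normalization $\sqrt N$ in every degree.

**Theorem 2.** *Let Assumptions 1–3, (G1) and (G2) hold. Then, for almost every sequence of sites:*

*(i) $\|B_n\|_{\mathcal F}=O_P(h^\alpha)$ and $\|\Delta_n\|_{\mathcal F}=O_P(N^{-1/2})$.*

*(ii) Assume also (G3). Along any subsequence on which the bounded matrices $(\gamma_{n,jk})$ converge to some $(\gamma_{jk})$, the process $\sqrt N\Delta_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a centered Gaussian process with covariance*

$$\Gamma(\varphi,\psi)=\sum_{j,k=1}^m\gamma_{jk}\,c_{jk}(\varphi,\psi).$$

*Its paths are bounded and uniformly continuous for the $L^2(Q_{\mathbf t})$ semi-metric.*

In the situation of Remark 2, the whole sequence converges. Since $a_n^2/N=(h^d\phi(h))^{m-1}$, the process $a_n\Delta_n$ has this same limit when $m=1$ and tends to zero when $m\ge2$.

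## 5. Counterexamples

The three examples share the following setting. Take $m=1$, $d\ge2$, uniform sites, $K_2(y)=(1-y)_+$ and $h=n^{-1/(d+5)}$, so that $nh^{m(d+1)+4}=1$. The responses $Y_i=\epsilon_i$ are i.i.d. fair signs and $\mathcal F=\{\mathrm{id}\}$. Hence $r=0$ and $\sigma=1$, and we may take $\alpha=2$.

Let $X(s)$ be independent at distinct sites and uniform on $\mathcal H$. With $\mathbb T=\mathbb R/\mathbb Z$ and the maximum distance on $\mathbb T^3$, we use two designs.

| Design | $\mathcal H$ | $\phi(h)$ | $A_n^d$ | $N$ | $\eta_1$ |
|---|---|---|---|---|---|
| I | $\mathbb T$ | $h$ | $nh^2$ | $h^{-4}$ | $2/(d+5)$ |
| II | $\mathbb T^3$ | $h^3$ | $h^{-4}$ | $h^{-2}$ | $(d+1)/(d+5)$ |

Choose $A_{1,n}^d=h^{-1/2}$, $A_{2,n}=\log n$ and $\zeta$ large. All fields below have finite range of dependence, so the mixing conditions of [1] hold. Its rate conditions follow by substitution. Design I satisfies (4), with $2/\zeta+2\eta=3/(d+5)$. Design II does not.

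### 5.1. The Point $x$ Cannot Be Part of the Index

Use Design I with $X_{s,A_n}=X(s)$ and errors independent of the field. For any $J$ distinct points $x$, the balls of radius $h$ are eventually disjoint. The corresponding estimators are then independent given the covariates.

By (9) below and Remark 2, the $J$ normalized estimators converge jointly to independent normal variables with a common positive variance. As $J$ is arbitrary, $\sup_xa_n|\hat r_n|\to\infty$ in probability. A bias that is uniformly $O_P(h^2)$ cannot restore tightness, since $a_nh^2=1$.

### 5.2. Some Bound on $\eta_1$ Is Needed

Use Design II with errors independent of the field. If $\mathsf d(x_1,X(s))\le h$, obtain $X_{s,A_n}$ by adding $3h$ to the first coordinate of $X(s)$. Otherwise put $X_{s,A_n}=X(s)$.

Local stationarity (M1) holds with $X_v=X$, $\rho=1$ and

$$U_{s,A_n}=1+3A_n^dh\,\mathbf 1\{\mathsf d(x_1,X(s))\le h\},$$

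whose mean is $25$. Condition (M3) holds because the $X_{s,A_n}$ are independent with densities at most $2$. Yet no covariate lies within distance $h$ of $x_1$, so the estimator is $0/0$ almost surely.

### 5.3. Conditional Centering of the Errors Is Not Enough

Use Design I with $X_{s,A_n}=X(s)$ and $x_1=0$. Let $\xi(s)$ be constant on each unit lattice cube, its values being independent fair signs that are independent of $X$. Put

$$\epsilon_i=\xi(s_i)\operatorname{sign}\cos(2\pi X_i).$$

The $\epsilon_i$ are i.i.d. fair signs, $E[\epsilon_i\mid X_i]=0$, and the joint field has finite range.

Once $h<1/4$, we have $\hat r_n=\sum_ip_{i1}\xi(s_i)$. Given the covariates, on $\Omega_n$, this is a convex combination of at most $C(A_nh)^d=Ch^{-3}$ independent signs. Its variance is therefore at least $ch^3$, and its fourth moment is at most three times the squared variance. The Paley–Zygmund inequality gives $P(|\hat r_n|\ge ch^{3/2})\ge c$.

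Since $a_n=h^{-2}$, the sequence $a_n(\hat r_n-B)$ is not tight for any $B=O_P(h^2)$. Here $\eta_1$ can be made arbitrarily small by taking $d$ large.

## 6. Concluding Remarks

Because the errors supply the Gaussian fluctuation, the field need only satisfy a law of large numbers. This is why no small blocks have to be discarded. Theorem 1 does not use (B2), (B3), (S1), the condition $nh^{m(d+1)+4}\to c_0$, the differentiability of $r$, error moments above the second, or the entropy conditions of [1].

Section 5.3 shows that responses which remain dependent given the covariates can require a different normalization. We make no claim about that setting, nor about the uniform rate in [1, Theorem 1].

## 7. Mathematical Developments

### 7.1. Proof of Proposition 1

By Assumption 3, we can choose integers $L=L_n$ with $L/\log n\to\infty$ so slowly that

$$L\log n=o(N),\qquad Lb_n=o(A_nh),\qquad(1+a_n^2)L\beta_n\to0.\tag{6}$$

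Fix $j$. Cut the cube $u_j+[-C_Kh,C_Kh]^d$ into $L$ congruent parallel slabs $\Pi_1,\dots,\Pi_L$, numbered consecutively. Almost surely the sites are distinct and avoid the slab boundaries.

**Step 1 (Sites).** For almost every sequence of sites,

$$\max_\ell\#\{i\le n:S_i\in\Pi_\ell\}\le\frac{Cnh^d}L,\qquad\sum_i\bar K^\lambda\Big(\frac{u_j-S_i}h\Big)\sim nh^df_S(u_j)\int\bar K^\lambda\quad(\lambda=1,2).\tag{7}$$

Indeed, under the law of the sites, each of these $L+2$ quantities is a sum of independent, bounded, nonnegative variables. Its mean has the stated order, which is much larger than $\log n$ by (6). By Lemma A1, a deviation by a fixed fraction of the mean has probability at most $n^{-3}$. A union bound and the Borel–Cantelli lemma give (7).

**Step 2 (Means).** Put $\delta_i=\mathsf d(x_j,X_{S_i}(s_i))$. We have $c(1-y)_+\le K_2(y)\le C\mathbf 1\{y\le1\}$. Hence (A2) gives $EK_2^\lambda(\delta_i/h)\le C\phi(h)$ and

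$$
EK_2(\delta_i/h)\ge\frac ch\int_0^hP(\delta_i\le y)\,dy\ge c\phi(h),\qquad
EK_2^2(\delta_i/h)\ge\frac{\{EK_2(\delta_i/h)\}^2}{P(\delta_i\le h)}\ge c\phi(h).
$$

The function $K_2^\lambda$ is Lipschitz on $[0,\infty)$. By (A1), replacing $\delta_i$ with $\mathsf d(x_j,X_i)$ changes these expectations by at most $C/(A_n^dh)=o(\phi(h))$. With (7), we obtain

$$Ew_{ij}\le C\phi(h),\qquad EW_j\asymp N,\qquad E\sum_iw_{ij}^2\asymp N.$$

Since $w_{ij}w_{ik}\le Cw_{ij}$, the bounds on $\gamma_{n,jk}$ follow.

**Step 3 (Concentration).** Let $T_\ell$ be the sum, over those $i$ with $S_i\in\Pi_\ell$, of either $w_{ij}$ or $w_{ij}w_{ik}$. Expand $T_\ell^2$, using Step 2 on the diagonal and (A3) off it. By (7) and (6),

$$ET_\ell^2\le C(N/L+N^2/L^2)\le CN^2/L^2.$$

The sets $A_n\Pi_\ell$ are finite unions of cubes. Those whose indices have the same parity are at distance at least $2C_KA_nh/L\ge b_n$ from one another. Splitting off one slab at a time and applying (2), we find that the joint law of the $T_\ell$ of one parity is within $L\beta_n$, in total variation, of the product of its marginals.

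Let $T$ be the sum of the $T_\ell$ of one parity. Chebyshev's inequality under the product law gives

$$P(|T-ET|>\varepsilon N)\le\frac C{\varepsilon^2L}+L\beta_n\to0.$$

Adding the two parities shows that $W_j$ and $\sum_iw_{ij}w_{ik}$ differ from their means by $o_P(N)$. This proves (ii).

For (i), take the summands $w_{ij}$ and a parity for which $\mu=ET\ge EW_j/2\ge cN$. For $\theta>0$, the inequality $e^{-y}\le1-y+y^2/2$, $y\ge0$, gives

$$Ee^{-\theta T_\ell}\le\exp(-\theta ET_\ell+\theta^2ET_\ell^2/2).$$

Since $W_j\ge T$, Markov's inequality under the product law yields

$$P(W_j\le\mu/2)\le\exp\big(-\theta\mu/2+C\theta^2N^2/L\big)+L\beta_n.$$

If $\theta$ is a small multiple of $L/N$, the right side is at most $e^{-cL}+L\beta_n$. Now (i) follows from (6), because $a_n^2\le n$ and $L/\log n\to\infty$. ∎

### 7.2. Proof of Theorem 1

If $q_{\mathbf i}>0$, then $|Z_{\mathbf i}-\mathbf t|\le Ch$. On $\Omega_n$ the $q_{\mathbf i}$ sum to one, so (A4) gives $\|B_n\|_{\mathcal F}\le Ch^\alpha$ there. This proves (i).

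By (1) and Assumption 4, for every $\varphi$,

$$\Delta_n(\varphi)=\Xi_n:=\sum_{\mathbf i}q_{\mathbf i}\prod_j\sigma(Z_{i_j})\epsilon_{i_j}.$$

The constant functions form an isometric copy of $\mathbb R$ in $\ell^\infty(\mathcal F)$. It therefore suffices to study the real variable $a_n\Xi_n$.

Given the covariates, two products in this sum are orthogonal unless their tuples are permutations of each other. Hence

$$E'\Xi_n^2\le m!\,\|\sigma\|_\infty^{2m}\max_{\mathbf i}q_{\mathbf i}.\tag{8}$$

The right side is always at most $C$. By (5), it is at most $CN^{-m}$ on $\Omega_n$.

*Case $m\ge2$.* By (8) and Proposition 1(i),

$$a_n^2E\Xi_n^2\le Ca_n^2N^{-m}+Ca_n^2P(\Omega_n^c)=Cn^{1-m}+o(1)\to0.$$

This proves (ii) and (iii).

*Case $m=1$.* Here $a_n^2=N$. By continuity of $\sigma$,

$$V_n:=NE'\Xi_n^2=N\sum_ip_{i1}^2\sigma^2(Z_i)=\hat\gamma_{11}\{\sigma^2(t_1)+o(1)\},$$

so $V_n-v_n\to0$ in probability by Proposition 1(ii). By (8), $V_n\le C$ on $\Omega_n$ and $V_n\le CN$ everywhere. Since $NP(\Omega_n^c)\to0$, we get $EV_n-v_n\to0$, which is (iii).

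On $\Omega_n$, the coefficients $\sqrt Np_{i1}\sigma(Z_i)$ are uniformly $O(N^{-1/2})$. Also, $Ee^{\mathrm iy\epsilon_1}=\exp\{-y^2/2+o(y^2)\}$ as $y\to0$. Multiplying over $i$, we obtain, for each real $y$ and uniformly on $\Omega_n$,

$$E'e^{\mathrm iy\sqrt N\Xi_n}=e^{-y^2V_n/2}+o(1).\tag{9}$$

Hence $Ee^{\mathrm iy\sqrt N\Xi_n}-e^{-y^2v_n/2}\to0$. The sequence $(v_n)$ is bounded, so every subsequence has a further subsequence on which $v_n\to v$. Along it, both $\sqrt N\Xi_n$ and the value of $\mathbb G_n$ converge in law to a centered normal variable of variance $v$. This proves (ii). ∎

### 7.3. A Maximal Inequality

The rest of Section 7 concerns Theorem 2 only.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent. Let $p_{ij}\in[0,\kappa]$ be constants with $\sum_ip_{ij}=1$ for each $j$, and put $Ug=\sum_{\mathbf i}p_{\mathbf i}g(Y_{\mathbf i})$. If a countable class $\mathcal G$ satisfies (3) and $EUG^2<\infty$, then*

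$$E\|U-EU\|_{\mathcal G}\le C\sqrt\kappa\,\Big(E\sup_{g\in\mathcal G}Ug^2\Big)^{1/4}\big(EUG^2\big)^{1/4}\le C\sqrt{\kappa\,EUG^2},$$

*where $C$ depends only on $m$, $a_0$ and $b_0$.*

**Proof.** For a coloring $\chi:\{1,\dots,n\}\to\{1,\dots,m\}$, let $U_\chi$ retain only the tuples with $\chi(i_j)=j$ for all $j$. Each tuple is retained by a proportion $m^{-m}$ of the colorings. Thus $U$ is $m^m$ times the average of the $U_\chi$, and it suffices to bound $E\|U_\chi-EU_\chi\|_{\mathcal G}$ for a fixed $\chi$.

Let $(Y_i^*)$ be an independent copy of $(Y_i)$. Obtain $U^{(j)}$ from $U_\chi$ by substituting $Y_i^*$ for $Y_i$ whenever $\chi(i)\le j$. By Jensen's inequality,

$$E\|U_\chi-EU_\chi\|_{\mathcal G}\le E\|U^{(0)}-U^{(m)}\|_{\mathcal G}\le\sum_{j=1}^mE\|U^{(j-1)}-U^{(j)}\|_{\mathcal G}.$$

Fix $j$. A retained tuple has exactly one index of color $j$. So $U_\chi g=\sum_{\chi(i)=j}V_i(g)$, where $V_i$ collects the retained tuples with $i_j=i$. Group $U^{(j-1)}-U^{(j)}$ in the same way. Exchanging $Y_i$ and $Y_i^*$, for one $i$ of color $j$, reverses the sign of the $i$th group and leaves the others unchanged. With independent fair signs $\omega_i$, it follows that

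$$E\|U^{(j-1)}-U^{(j)}\|_{\mathcal G}\le2E\Big\|\sum_i\omega_iV_i\Big\|_{\mathcal G}.$$

Since $V_i(1)\le p_{ij}\le\kappa$, the Cauchy–Schwarz inequality gives, for every function $g$,

$$\sum_iV_i(g)^2\le\kappa\sum_iV_i(g^2)\le\kappa\,Ug^2.$$

Given the $Y_i$, regard $U$ as a finite measure. The linear map $g\mapsto(V_i(g))_i$ is then $\sqrt\kappa$-Lipschitz from $L^2(U)$ to Euclidean space. Put $\tau^2=\sup_gUg^2$ and $\Lambda^2=UG^2$, so that $\tau\le\Lambda$. Lemma A2 and (3) give

$$
E_\omega\Big\|\sum_i\omega_iV_i\Big\|_{\mathcal G}\le C\sqrt\kappa\int_0^\tau\sqrt{1+b_0\log(a_0\Lambda/y)}\,dy\le C\sqrt\kappa\int_0^\tau\sqrt{\Lambda/y}\,dy\le C\sqrt{\kappa\tau\Lambda}.
$$

Take expectations and apply Hölder's inequality. ∎

### 7.4. Proof of Theorem 2

The bias is bounded as in Section 7.2. By pointwise measurability and dominated convergence, the suprema below may be taken over countable classes.

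Condition on the covariates. On $\Omega_n$, (5) shows that $\Delta_n=(U-E'U)/D$, with $U$ as in Lemma 1 and $\kappa=C/N$. Every tuple of positive weight has $|Z_{\mathbf i}-\mathbf t|\le Ch$, so $E'UF^\nu\le C$. Lemma 1 gives $E'\|\Delta_n\|_{\mathcal F}\le CN^{-1/2}$ on $\Omega_n$, which proves (i).

For (ii), work along the given subsequence. By Proposition 1, there are $\varepsilon_n\to0$ such that

$$\Omega_n'=\Omega_n\cap\Big\{\max_{j,k}|\hat\gamma_{jk}-\gamma_{jk}|\le\varepsilon_n\Big\}$$

has probability tending to one. Fix an arbitrary sequence of covariate configurations in $\Omega_n'$. A limit relation that holds for every such sequence holds uniformly on $\Omega_n'$, and can then be integrated over the covariates. Since $D\to1$, it suffices to verify the hypotheses of Lemma A3 conditionally for $\sqrt N(U-E'U)$.

**Step 1 (Finite-dimensional laws).** Let $g$ be a finite linear combination of members of $\mathcal F$. Put $g_{\mathbf i,j}=g_{j,Z_{\mathbf i}}-Q_{Z_{\mathbf i}}g$, and define $R_{\mathbf i}$ by Hoeffding's projection [2]:

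$$g(Y_{\mathbf i})-Q_{Z_{\mathbf i}}g=\sum_jg_{\mathbf i,j}(Y_{i_j})+R_{\mathbf i}.$$

For tuples of positive weight, $E'R_{\mathbf i}^2\le C$ and $E'[R_{\mathbf i}\mid Y_l]=0$ for every $l$. Thus $R_{\mathbf i}$ and $R_{\mathbf i'}$ are orthogonal unless the tuples share at least two indices. For a fixed $\mathbf i$, such tuples $\mathbf i'$ have total weight at most $m^4\kappa^2$. Hence

$$NE'\Big(\sum_{\mathbf i}p_{\mathbf i}R_{\mathbf i}\Big)^2\le C/N\to0.$$

What remains of $\sqrt N(U-E'U)g$ is the sum of the independent centered variables

$$\xi_i=\sqrt N\sum_j\sum_{\mathbf i:\,i_j=i}p_{\mathbf i}\,g_{\mathbf i,j}(Y_i).$$

By the Minkowski and Jensen inequalities, $(E'|\xi_i|^\nu)^{1/\nu}\le C\sqrt N\sum_jp_{ij}$. Therefore $\sum_iE'|\xi_i|^\nu\le CN^{1-\nu/2}\to0$. Moreover,

$$\sum_iE'\xi_i^2=\sum_{j,k}\ \sum_{\mathbf i,\mathbf i':\,i_j=i'_k}Np_{\mathbf i}p_{\mathbf i'}\operatorname{Cov}_{Q_{Z_{i_j}}}\big(g_{j,Z_{\mathbf i}},g_{k,Z_{\mathbf i'}}\big).$$

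By (5), the weights in the inner sum add up to $\hat\gamma_{jk}\{1+O(1/N)\}$. If $|t_j-t_k|>0$, they all vanish for large $n$. Otherwise, (G3) shows that the covariances of positive weight tend uniformly to $c_{jk}(g,g)$, where $c_{jk}$ is extended bilinearly. The variance thus tends to $\Gamma(g,g)$. Lyapunov's theorem and the Cramér–Wold device give finite-dimensional convergence.

**Step 2 (Equicontinuity).** By (3), $\mathcal F$ is totally bounded in $L^2(Q_{\mathbf t})$. The class

$$\mathcal G_\delta=\{\varphi-\psi:\ \varphi,\psi\in\mathcal F,\ Q_{\mathbf t}(\varphi-\psi)^2<\delta^2\}$$

satisfies (3) with envelope $G=2F$ and constants that do not depend on $\delta$. The map $y\mapsto y^2\wedge M^2$ is $2M$-Lipschitz. Hence $\{g^2\wedge M^2:g\in\mathcal G_\delta\}$ satisfies (3) with envelope $2MG$ and the same constants.

Apply Lemma 1 to this last class, and use $g^2\le g^2\wedge M^2+M^{2-\nu}G^\nu$. This gives

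$$E'\sup_{g\in\mathcal G_\delta}Ug^2\le\sup_{g\in\mathcal G_\delta}E'Ug^2+CMN^{-1/2}+CM^{2-\nu}.$$

By (G3), the first term is at most $\delta^2+o(1)$. With $M=N^{1/4}$, the other two tend to zero. A second application of Lemma 1, now to $\mathcal G_\delta$, yields

$$\limsup_n\sqrt N\,E'\|U-E'U\|_{\mathcal G_\delta}\le C\sqrt\delta.$$

Markov's inequality gives asymptotic equicontinuity, and Lemma A3 completes the proof. ∎

## Appendix A

Of the three standard results below, Theorem 1 uses only the first.

**Lemma A1** (Chernoff's bound). *Let $T$ be a sum of independent variables with values in $[0,M]$, and let $\mu=ET$. For $0<\varepsilon\le1$,*

$$P(|T-\mu|\ge\varepsilon\mu)\le2\exp\{-\varepsilon^2\mu/(3M)\}.$$

**Lemma A2** (Dudley's bound; [21, Corollary 2.2.8], applied to $\mathcal V\cup\{0\}$). *Let $\mathcal V\subset\mathbb R^n$ lie in the Euclidean ball of radius $R$ about the origin, and let $\omega_i$ be independent fair signs. For a universal constant $C$,*

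$$E\sup_{v\in\mathcal V}\Big|\sum_i\omega_iv_i\Big|\le C\int_0^R\sqrt{1+\log\mathcal N(y,\mathcal V,\|\cdot\|_2)}\,dy.$$

**Lemma A3** ([21, Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]). *Let $(\mathcal F,\varrho)$ be a totally bounded semi-metric space, and let $H_n$ be processes on $\mathcal F$ with bounded paths. Suppose that their finite-dimensional laws converge and that, for every $\varepsilon>0$,*

$$\lim_{\delta\downarrow0}\limsup_nP^*\Big\{\sup_{\varrho(\varphi,\psi)<\delta}|H_n(\varphi)-H_n(\psi)|>\varepsilon\Big\}=0.$$

*Then $H_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight process with bounded, uniformly $\varrho$-continuous paths.*
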